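# Randomness alignment with finite noise

Claude

*Autonomous unpublished manuscript*

**Which proofs need infinite support, and a sparse vector proof that does not (Working Paper)**

## Abstract

Randomness alignment proves differential privacy by mapping the noise that produces an output on one database, one-to-one, to noise that produces it on an adjacent database. The usual alignments are shifts, and a shift runs off the end of any finite support. Ilvento's exact implementation of sparse vector therefore aligns an idealized mechanism with infinite-support noise, and then simulates that mechanism. We ask when this detour is necessary.

For mechanisms with finitely many inputs and outputs, we characterize those that have an alignment proof over discrete noise and those that have one over finite noise. Both conditions are decidable. The clamped discrete Laplace mechanism needs infinite support at its exact privacy parameter, however it is implemented, and some mechanisms have no discrete alignment proof of their exact parameter at all. In contrast, discrete sparse vector does not need infinite support. We implement its exact output distribution with fixed, finitely supported noise, and align it at the original privacy cost on streams of every length.

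## 1 Introduction

A finite-precision program can be purely differentially private even though its privacy proof refers to infinite objects. Ilvento [6] observes that the standard proof for sparse vector [8], which moves the noisy threshold from $\rho$ to $\rho+\Delta$, fails at the largest representable threshold. Her remedy is a preface to the alignment template of Ding, Wang, Zhang and Kifer [4]. One specifies the mechanism with infinite-support noise, aligns that specification, and separately shows that a finite program has the same output distribution.

The failure of one alignment does not rule out others, possibly over entirely different noise. In this work we determine when infinite support is a real requirement of the proof technique. Our contributions are:

1. A necessary and sufficient condition for a finite mechanism to be alignable over discrete noise, and another for finite noise (Theorem 3.5). The conditions ask whether the tight privacy constraints can be maintained as the base $2^{-\eta}$ varies.
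2. Separations between the resulting classes, and a proof that finite noise suffices for all finite mechanisms exactly in the local model (Section 4).
3. An implementation of Ilvento's discrete sparse vector with finite noise and one-to-one alignments for unbounded streams (Theorem 5.4). We also show that an alignment which first moves the threshold one-to-one, as the standard proof does, cannot achieve this (Proposition 5.1).

## 2 Preliminaries

### Differential privacy

We use the base-2 form of differential privacy [5, 6]. Fix $\eta>0$ and write $B=2^{-\eta}$. A *finite mechanism* is a table $P(D,\omega)$ of output probabilities, where $\omega$ ranges over a finite set $\Omega$ and $D$ over a finite set with a connected, symmetric adjacency relation $\sim$. For example, $D$ may stand for the value of a bounded integer query.

**Definition 2.1.** $P$ is **$\eta|_2$-DP** if $P(D',\omega)\ge B\,P(D,\omega)$ for all $D\sim D'$ and all $\omega$. The constraint $(D,D',\omega)$ is **tight** if equality holds.

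We discard outputs that never occur, so all entries of a private $P$ are positive.

### Randomness alignment

An *implementation* of $P$ consists of a countable set $\mathcal H$ of *atoms*, a probability mass function $f>0$ on $\mathcal H$, and a deterministic map $\mathcal M(D,H)$ whose distribution for $H\sim f$ is $P(D,\cdot)$. The noise $(\mathcal H,f)$ does not depend on $D$.

**Definition 2.2.** An implementation is **aligned at cost $2^\eta$** if for every $D\sim D'$ and $\omega$ there is a one-to-one map
$$\phi:\{H:\mathcal M(D,H)=\omega\}\to\{H:\mathcal M(D',H)=\omega\}$$
with $f(\phi(H))\ge Bf(H)$. A mechanism is **alignable** if it has such an implementation, and **finitely alignable** if it has one with $\mathcal H$ finite.

These are the conditions of the discrete template in [6, Theorem 5.5], adapted from [4]. Summing over $H$ shows that they imply $\eta|_2$-DP. The template also allows a tape of independent variables, provided the output determines how many are read. We then align the prefix that is read and leave the rest unchanged. For a finite mechanism these prefixes have bounded length, so Definition 2.2 covers this case.

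Alignments underlie automated verification tools such as LightDP [14]. Finite implementations have also been analyzed directly through their output probabilities, by hand [2] and automatically [10]. We are not aware of an earlier characterization of the alignable mechanisms.

Whether an alignment exists is a counting question. For a set $E$ of atoms with positive, summable weights, let $N_E(y)$ be the number of atoms of weight at least $y$.

**Lemma 2.3.** *There is a one-to-one map $E\to E'$ that multiplies every weight by at least $B$ if and only if $N_E(y)\le N_{E'}(By)$ for all $y>0$. In that case, mapping the $k$th heaviest atom to the $k$th heaviest atom works.*

*Proof.* Necessity is immediate. For sufficiency, take $y$ to be the $k$th largest weight in $E$. Then $E'$ has at least $k$ atoms of weight at least $By$. □

### Discrete sparse vector

We recall DiscSV [6, Algorithm 2], rescaled to granularity 1. Queries take integer values in $[Q_{min},Q_{max}]$ and have sensitivity $\Delta$. The width is $w$, the cutoff is $c$, and $\eta=\eta_1+\eta_2$ with $\eta_1,\eta_2>0$. As in the exact implementation, the bases $B_1=2^{-\eta_1/\Delta}$ and $B_2=2^{-\eta_2/(2c\Delta)}$ are rational.

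Let $\pi(\rho)\propto B_1^{|\rho|}$ on $\mathbb Z$. Let $g(x)=\Pr[\nu\ge x]$, where $\nu$ has mass proportional to $B_2^{|\nu|}$ on $\mathbb Z$. Put
$$x(\rho,q)=\max\{-w,\min\{w,\rho-q\}\}.$$
DiscSV draws $\rho\sim\pi$ once. It then answers query $i$ independently with $\top$ with probability $g(x(\rho,q_i(D)))$, and with $\perp$ otherwise. It halts after $c$ answers $\top$.

Clamping $\rho$ to $[\rho_-,\rho_+]=[Q_{min}-w,Q_{max}+w]$ does not affect the output. We write $\hat\pi$ for the clamped distribution and $g_0=g(w)$ for the smallest probability of $\top$. All values of $\hat\pi$ and $g$ are rational.

## 3 Deformations

Throughout this section, $P$ is a finite $\eta|_2$-DP mechanism.

An alignment proves more than it was designed to. If we replace the noise weights $f$ by $f^s$ and renormalize, the same maps prove privacy with base $z=B^s$. For infinite support this makes sense whenever $s\ge1$. For finite support the new weights make sense for every real $s$. This leads to the following definition.

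**Definition 3.1.** Let $I$ be $(0,B]$ or $(0,\infty)$. A **deformation of $P$ over $I$** is a continuous family $(P_z)_{z\in I}$ of mechanisms with positive entries such that $P_B=P$ and, for all $D\sim D'$ and $\omega$,
$$P_z(D',\omega)-zP_z(D,\omega)=(1-z)\,S_z(D,D',\omega).\tag{1}$$
Here $S_z(D,D',\omega)$ must be continuous in $z$, identically zero if the constraint is tight for $P$, and positive throughout $I$ otherwise.

For $z<1$, this says that $P_z$ is private with base $z$ and has the same tight constraints as $P$. At $z=1$ the mechanism ignores its input, and for $z>1$ the inequalities reverse.

**Lemma 3.2.** *If $P$ is alignable, it has a deformation over $(0,B]$. If $P$ is finitely alignable, it has one over $(0,\infty)$.*

*Proof.* For $z=B^s$, let $Z_s=\sum_H f(H)^s$ and
$$P_z(D,\omega)=Z_s^{-1}\sum_{H:\,\mathcal M(D,H)=\omega}f(H)^s.$$
These sums converge uniformly for $s\ge1$, that is, for $z\in(0,B]$. If $\mathcal H$ is finite they are continuous for all real $s$.

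Fix $(D,D',\omega)$. Let $f_1\ge f_2\ge\cdots$ and $f'_1\ge f'_2\ge\cdots$ be the weights of the atoms producing $\omega$ on $D$ and on $D'$. There are one-to-one maps in both directions, so the lists have equal length. By Lemma 2.3, $f'_k\ge Bf_k$ for all $k$. Hence the constraint is tight exactly when $f'_k=Bf_k$ for all $k$. Equation (1) holds with
$$S_z=Z_s^{-1}\sum_k\frac{(f'_k)^s-(Bf_k)^s}{1-B^s},$$
where at $s=0$ the $k$th term is given its limiting value $\log(f'_k/(Bf_k))/\log(1/B)$. For every $s$, this term is zero if $f'_k=Bf_k$ and positive otherwise. □

We now show that this is the only obstruction. The approach resembles catalytic majorization, where inequalities between power sums determine whether an auxiliary system can enable a transformation [1, 12]. Here a single noise source must serve all databases, and tight constraints must be met exactly.

Consider the linear system
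$$\sum_\omega F(D,\omega)=F_0,\qquad F(D',\omega)-zF(D,\omega)=(1-z)F(D,D',\omega).\tag{2}$$
Its unknowns are $F_0$, the $F(D,\omega)$, and the $F(D,D',\omega)$ for constraints that are not tight. For tight constraints, the right side of the second equation is zero. Call a solution *positive on $I$* if every unknown is positive throughout $I$.

**Lemma 3.3.** *If $P$ has a deformation over $I$, then $P$ is a finite mixture of mechanisms of the form $F(D,\omega)/F_0$ evaluated at $z=B$, where $F$ is a solution of (2) with coordinates in $\mathbb Z[z]$ that is positive on $I$.*

The proof approximates the deformation by polynomial solutions on a compact interval, and then repairs them near the ends of $I$. It appears in the Appendix.

Next we turn positive values into nonnegative coefficients. We use Pólya's theorem [9] in one variable: if $p\in\mathbb R[z]$ is positive on $(0,\infty)$, then $(1+z)^Np$ has nonnegative coefficients for some $N$.

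**Lemma 3.4.** *Let $p\in\mathbb Z[z]$ be positive on $I$. There is a nonzero power series $G$ with nonnegative integer coefficients, convergent at $B$, such that $Gp$ has nonnegative coefficients. If $I=(0,\infty)$, then $G$ can be a polynomial.*

*Proof.* The last claim is Pólya's theorem. For $I=(0,B]$, write $p=p_0\prod_j(1-z/r_j)$, where the $r_j>B$ are the positive roots of $p$ with multiplicity. Then $p_0$ is positive on $(0,\infty)$, and Pólya's theorem applies to it.

For each root $r$, choose $\mu$ with $\max\{1,1/r\}<\mu<1/B$, and choose $m\ge1/(\mu r-1)$. Then
$$r\lceil m\mu^{k+1}\rceil\ge m\mu^k+1\ge\lceil m\mu^k\rceil,$$
so $(1-z/r)\sum_{k\ge0}\lceil m\mu^k\rceil z^k$ has nonnegative coefficients. The series converges at $B$ because $\mu B<1$. Let $G$ be the product of all these multipliers. □

**Theorem 3.5.** *A finite $\eta|_2$-DP mechanism is alignable if and only if it has a deformation over $(0,B]$. It is finitely alignable if and only if it has a deformation over $(0,\infty)$.*

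*Proof.* Necessity is Lemma 3.2. A finite mixture of aligned implementations is aligned on the disjoint union of their noise spaces. By Lemma 3.3, it therefore suffices to treat the mechanism given by one polynomial solution $F$ that is positive on $I$.

Multiply $F$ by the product of the series that Lemma 3.4 gives for its coordinates. The result, still called $F$, solves (2), has nonnegative integer coefficients, and converges at $B$. It is polynomial if $I=(0,\infty)$.

For each $k$, create $[z^k]F_0$ atoms of probability $B^k/F_0(B)$, and say that they have level $k$. On database $D$, assign $[z^k]F(D,\omega)$ of them to output $\omega$. This is possible by the first equation in (2), and it gives the required output distribution.

Now sum the coefficients of $z^0,\dots,z^{k+1}$ in the second equation. The right side gives either $[z^{k+1}]F(D,D',\omega)\ge0$ or zero. Thus the atoms of level at most $k+1$ producing $\omega$ on $D'$ are at least as numerous as the atoms of level at most $k$ producing $\omega$ on $D$. Lemma 2.3 supplies the alignment. □

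**Corollary 3.6.** *For rational $P$ and $B$, alignability and finite alignability are decidable.*

This is also proved in the Appendix.

## 4 When Infinite Support Is Necessary

We begin with two building blocks of [6]. In both, the input is an integer, consecutive integers are adjacent, and $\nu$ has mass proportional to $B^{|\nu|}$ on $\mathbb Z$.

**Proposition 4.1.** *For every $\eta>0$, the following mechanisms are alignable but not finitely alignable.*

1. *Clamped discrete Laplace: given $q\in\{0,\dots,m\}$, where $m\ge2$, release $q+\nu$ clamped to $[0,m]$.*
2. *Noisy threshold: given $q\in\{0,1,2\}$, release $\top$ if $\nu\ge q$ and $\perp$ otherwise.*

*Proof.* Shifting $\nu$ aligns both. Suppose there were a deformation over $(0,\infty)$.

In the first case, the tight constraints force $P_z(q,j)=\lambda_j(z)z^{|q-j|}$. Multiply the equations $\sum_jP_z(q,j)=1$ for $q=0,1,2$ by $-z$, $1+z^2$ and $-z$, and add. All terms with $j\ne1$ cancel, leaving $(1-z^2)\lambda_1(z)=(1-z)^2$. This gives $\lambda_1(2)=-1/3$, a contradiction.

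In the second case, $P(q,\top)=B^q/(1+B)$. The tight constraints force $P_z(q,\top)=\lambda(z)z^q$ and $P_z(0,\perp)=zP_z(1,\perp)$. At $z=2$ these give $\lambda=1/3$ and $P_2(2,\top)=4/3$, a contradiction. □

For these mechanisms the preface of [6] is unavoidable: no finite-noise implementation satisfies the template at the exact privacy parameter. For other mechanisms even the preface does not suffice.

**Proposition 4.2.** *For every $0<\eta\le1$, some $\eta|_2$-DP mechanism with four inputs and three outputs is not alignable.*

*Proof.* Let the empty database $D_0$ be adjacent to three one-record databases $D_1,D_2,D_3$, with no other adjacencies. On $D_0$, output a uniform element of $\{1,2,3\}$. On $D_i$, output $i$ with probability $1/(3B)$ and split the remainder equally. Since $2B+1/B\le3$ for $B\in[1/2,1)$, the two remaining probabilities lie in $[B/3,1/3]$. So the mechanism is $\eta|_2$-DP.

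A deformation would satisfy $P_z(D_0,i)=zP_z(D_i,i)\le z$ for each $i$. This is impossible for $z<1/3$. □

At $\eta=1$, this example is the exponential mechanism with weights $4^{\text{count}}$. The theorem also identifies settings where finite noise always suffices.

**Proposition 4.3.**

1. *A finite $\eta|_2$-DP mechanism with no tight constraint is finitely alignable.*
2. *For a given adjacency relation, every finite $\eta|_2$-DP mechanism is finitely alignable if and only if all distinct inputs are adjacent, as in local differential privacy.*

*Proof.* (1) Choose a compact neighborhood of $B$ in $(0,1)$ on which $P(D',\omega)>zP(D,\omega)$ for all constraints. Let $\lambda:(0,\infty)\to[0,1]$ be continuous and supported there, with $\lambda(B)=1$. Then $P_z=\lambda(z)P+(1-\lambda(z))/|\Omega|$ is a deformation.

(2) Suppose all inputs are adjacent. In the spirit of the staircase decomposition of Kairouz, Oh and Viswanath [7], let $m_\omega=\max_DP(D,\omega)$ and write
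$$P(D,\omega)=m_\omega\big(t_{D,\omega}+B(1-t_{D,\omega})\big),\qquad t_{D,\omega}\in[0,1].$$
The sum $\sum_\omega m_\omega t_{D,\omega}$ does not depend on $D$. Replacing $B$ by $z$ therefore gives positive rows with a common normalizer. Equation (1) holds with $S_z$ a positive multiple of $t_{D',\omega}+z(1-t_{D,\omega})$, which vanishes for all $z>0$ or for none.

If some inputs are not adjacent, choose a path $D_0\sim D_1\sim D_2$ whose ends are at distance 2. Apply clamped discrete Laplace to the query $\min\{2,\operatorname{dist}(D,D_0)\}$. A finite aligned implementation, restricted to the path, would contradict Proposition 4.1. □

## 5 Sparse Vector with Finite Noise

Sparse vector is not a finite mechanism, since the same noise distributions must serve streams of every length. We first turn the objection of [6] into a theorem about alignments of the usual shape.

**Proposition 5.1.** *Suppose a mechanism draws $\xi$ from a finite set, answers each query using $\xi$, the query value and a fresh i.i.d. discrete variable, and always continues after $\perp$. Suppose that for all streams and adjacent databases, the all-$\perp$ output has an alignment of cost $2^\eta$ in which the new $\xi$ is a one-to-one function of the old $\xi$ alone. Then $\alpha_\xi(q)=\Pr[\perp\mid\xi,q]$ does not depend on $q$.*

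*Proof.* Let $|q-q'|\le\Delta$. Take $2m$ queries that all equal $q$ on $D$, while on $D'$ half equal $q$ and half equal $q'$. If $\xi$ is mapped to $\xi'$, summing over the remaining noise gives
$$f(\xi)\alpha_\xi(q)^{2m}\le2^\eta f(\xi')\alpha_{\xi'}(q)^m\alpha_{\xi'}(q')^m.$$
Take $m$th roots, sum over those $\xi$ with $\alpha_\xi(q)>0$, and let $m\to\infty$. Since the map is one-to-one,
$$\sum_\xi\alpha_\xi(q)^2\le\sum_\xi\alpha_\xi(q)\alpha_\xi(q').$$
Adding the same inequality with $q$ and $q'$ exchanged gives $\sum_\xi(\alpha_\xi(q)-\alpha_\xi(q'))^2\le0$. □

Our alignment will instead rearrange the threshold and the query noise together. It uses a feature of the clamp in DiscSV: the largest threshold ignores the data and is at least as likely as any other to answer $\perp$. This leaves some slack in the privacy bound, uniformly in the stream length.

**Lemma 5.2.** *There are rationals $\tau\in(0,1/2]$, $p_0\in(0,\hat\pi(\rho_+))$ and $a\in(1,2^\eta)$, depending only on the parameters of DiscSV, with the following property. On $\{-w,\dots,w\}$, let $\alpha$ be positive and nondecreasing, and let $|\beta-g|\le\tau g$. Let $0\le p\le p_0$, and let $I,J$ be disjoint finite sets of query indices with $|J|\le c$. Then*
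$$\Psi(D)=\sum_{\rho=\rho_-}^{\rho_+}\big(\hat\pi(\rho)-p\mathbf 1[\rho=\rho_+]\big)\prod_{i\in I}\alpha\big(x(\rho,q_i(D))\big)\prod_{i\in J}\beta\big(x(\rho,q_i(D))\big)$$
*satisfies $\Psi(D)\le a\Psi(D')$ for all $D\sim D'$.*

The proof refines the shift argument of [6, 8] and appears in the Appendix.

The construction has three parts.

- A finite *ladder* of threshold weights lets $D'$ gain a factor $a$ in the number of atoms at a bounded loss of weight. This is akin to the embezzling states of van Dam and Hayden [13], and it works everywhere except at the bottom rung.
- Very light *dust* atoms make the total number of tapes producing an output independent of the data.
- A data-independent *buffer* provides tapes of intermediate weights, through which the surplus at the bottom rung is passed down to the dust.

**Parameters.** Take $\tau,p_0,a$ from Lemma 5.2, and make the following choices in order.

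1. Choose a rational $b\in[2^{-\eta},1/a)$. Put $K=4(2/g_0)^c$ and $\theta=\tau g_0/2$.
2. Choose an integer $R\ge1$ with $K(ab)^R/(1-b)\le p_0$.
3. Choose an integer $A\ge\max\{8/\theta,b^{-R}\}$ with $\frac{A}{A-1}(g(-w)-g_0)<1-g_0$.
4. Choose an integer $R'$ with $b^{R'}\le A^{-c-1}$.

Below, $C$ and $L$ are positive integers that clear the denominators of all atom counts. Each variable is drawn with probability proportional to the stated weights.

**Query noise.** Put
$$u=(1-g_0)C,\quad h=\frac{\theta u}{4A},\quad v=g_0C-\theta u-\frac uA,\quad d_x=\frac{A}{A-1}(g(x)-g_0)C.$$
Then $d_x$ is nonincreasing, $d_w=0$, and $d_x<u$ for $|x|\le w$. Also,
$$\Big|\frac{v+d_x}{C}-g(x)\Big|=\Big|\frac{g(x)-g_0}{A-1}-\Big(\theta+\frac1A\Big)(1-g_0)\Big|\le2\theta\le\tau g(x).\tag{3}$$
In particular $v\ge g_0C/2$. The table defines a variable $\zeta$ and subsets $E_x$ and $E_*$ of its atoms.

| Kind | Weight | Number of atoms | Number in $E_x$ | Number in $E_*$ |
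|---|---|---|---|---|
| heavy | $A$ | $2h$ | $0$ | $h$ |
| light | $1/A$ | $2hA^2$ | $0$ | $hA^2$ |
| unit | $1$ | $u+v$ | $u-d_x$ | $u-2hA$ |
| dust | $1/A$ | $u$ | $d_x$ | $0$ |

The total weight is $C$, so $\Pr[\zeta\in E_x]=1-g(x)$ and $\Pr[\zeta\in E_*]=1-g_0$.

A second variable $\sigma$ has one atom of weight $A$, $2A$ atoms of weight $1$, and $A^2$ atoms of weight $1/A$. It does not affect the output, but the alignment uses it.

**Threshold noise.** Let $m_0=1$ and $m_r=a^r-a^{r-1}$ for $1\le r\le R$. Put
$$Z=\sum_{r=0}^Rm_rb^r\ge1,\qquad p=\frac{Ka^R}{Z}\sum_{r=R}^{R+R'}b^r\le p_0.$$
The variable $\xi$ has two kinds of atoms.

- For $\rho_-\le\rho\le\rho_+$ and $0\le r\le R$, there are $Lm_r(\hat\pi(\rho)-p\mathbf 1[\rho=\rho_+])$ *ordinary* atoms with label $\rho$ and weight $b^r$.
- For $R\le r\le R+R'$, there are $LKa^R$ *buffer* atoms of weight $b^r$.

The total weight is $LZ$, and the buffer has probability $p$.

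**Algorithm 1** Sparse Vector with Finite Noise

```
1: draw ξ
2: for each query q_i do
3:     draw σ_i and ζ_i independently
4:     if ξ is a buffer atom then E ← E_*
5:     else E ← E_x, where x = x(label of ξ, q_i(D))
6:     if ζ_i ∈ E then output ⊥ else output ⊤
7:     if ⊤ has been output c times then halt
```

### Proof of Privacy

We record an atom of weight $A^{-i}$ by the monomial $z^i$ and call $i$ its *level*. For Laurent polynomials, $\succeq$ denotes coefficientwise comparison and $X_i$ denotes $[z^i]X$. Let
$$W=\tfrac14\big((Az)^{-1}+2+Az\big),\qquad T=2hz^{-1}+C+2hA^2z.$$
The polynomial of $\sigma$ is $4AW$, and that of $E_*$ is $u(1-\theta+\theta W)$. The polynomial of the complement of $E_*$ is $\succeq(g_0/2)T$.

Fix an output $\omega$ with $t$ answers $\perp$ and $k\le c$ answers $\top$, and put $n=t+k$. Let $Y$ be the polynomial of the sequences $(\sigma_i,\zeta_i)_{i\le n}$ that produce $\omega$ when $\xi$ is a buffer atom. Let $X=(4AW)^nu^tT^k$.

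**Lemma 5.3.** *For every integer $i$, $\ \sum_{d=0}^tX_{i-d}\le KY_i$.*

*Proof.* We have $[z^i]W^\ell=A^i4^{-\ell}\binom{2\ell}{\ell+i}$. For $|i|\le\ell$, increasing $\ell$ by one multiplies this coefficient by
$$\frac{(2\ell+2)(2\ell+1)}{4((\ell+1)^2-i^2)}\ge1-\frac1{2\ell+2}.$$
Hence $W^{n+m}\succeq\frac12W^n$ for $0\le m\le n$.

Let $0\le d\le t$. The polynomial $(1-\theta+\theta W)^{t-d}$ is a convex combination of powers $W^m$ with $m\le n$. Moreover, $1-\theta+\theta W\succeq(\theta A/4)z\succeq2z$. Therefore
$$Y\succeq(4AW)^nu^t(1-\theta+\theta W)^t(g_0/2)^kT^k\succeq\tfrac12(g_0/2)^c(2z)^dX.$$
This says that $X_{i-d}\le(K/2)2^{-d}Y_i$. Sum over $d$. □

**Theorem 5.4.** *Algorithm 1 has exactly the output distribution of DiscSV. Its noise variables are independent and finitely supported, with rational probabilities that depend on neither the data nor the stream. It is aligned at cost $2^{\eta_1+\eta_2}$ on streams of every length.*

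*Proof.* An ordinary atom behaves like the threshold given by its label, and a buffer atom behaves like $\rho_+$. Together they reproduce $\hat\pi$. This proves the first claim, and the second holds by construction.

Fix $D\sim D'$ and $\omega$ as above. If a deterministic analyst chooses queries adaptively, fixing $\omega$ also fixes the queries. A *tape* is a tuple $(\xi,\sigma_1,\zeta_1,\dots,\sigma_n,\zeta_n)$, and its weight is the product of the weights of its entries. Let $N_D(y)$ count the tapes of weight at least $y$ that produce $\omega$ on $D$. Since $b\ge2^{-\eta}$, Lemma 2.3 reduces the theorem to
$$N_D(y)-N_{D'}(by)\le0\quad\text{for all }y>0.\tag{4}$$
Fix $y$, and let $j$ be the largest integer with $A^{-j}b^R\ge y$.

**Part 1: ordinary tapes.** The *frame* of an ordinary tape producing $\omega$ records all the $\sigma_i$. At each $\top$ position it also records $\zeta_i$ if that atom is heavy or light, and a blank otherwise. The level of a frame is the sum of the levels of its recorded atoms.

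Consider a frame of level $i$ with set of blanks $J$. For every $x$, there are $u$ unit or dust atoms in $E_x$ and $u+v\le C$ outside it. So on either database the frame contains exactly
$$L(1-p)a^Ru^t(u+v)^{|J|}$$
tapes. In particular, the frames of level $i$ together contain at most $La^RX_i$ tapes. Each tape in the frame has weight $A^{-i-e}b^r$, where $r\le R$ and $e\le n$ is its number of dust atoms. We bound the frame's contribution to (4) in three cases.

(A) *$i>j$.* Here $A^{-i-1}\le A^{-i}b^R<y$. A tape of weight at least $y$ therefore has no dust and has $r<R$. If there is no such tape, the contribution is at most zero. Otherwise, let $r<R$ be largest with $A^{-i}b^r\ge y$.

Apply Lemma 5.2 with $I$ the set of $\perp$ positions, $\alpha(x)=u-d_x$ and $\beta(x)=(v+d_x)/C$, as (3) permits. On $D$, the frame has $La^rC^{|J|}\Psi(D)$ tapes of weight at least $y$. On $D'$, it has at least $La^{r+1}C^{|J|}\Psi(D')$ tapes of weight at least $by$. The contribution is at most zero.

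(B) *$i\le j-n$.* Every tape in the frame has weight at least $A^{-j}b^R\ge y$. The frame has the same size on both databases, so the contribution is zero.

(C) *$j-n<i\le j$.* The contribution is at most the size of the frame.

Since $n\le t+c$, Lemma 5.3 bounds the total contribution of ordinary tapes by
$$La^R\sum_{e=0}^c\sum_{d=0}^tX_{j-e-d}\le LKa^R\sum_{e=0}^cY_{j-e}.\tag{5}$$

**Part 2: buffer tapes.** The same buffer tapes produce $\omega$ on $D$ and on $D'$. Their contribution to (4) is thus minus the number of them with weight in $[by,y)$. For $0\le e\le c$, the choice of $j$ gives
$$y\le A^{-(j-e)}b^R<A^{c+1}y.$$
Since $b^{R'}\le A^{-c-1}$, some $r\in(R,R+R']$ has $A^{-(j-e)}b^r\in[by,y)$. This yields $LKa^RY_{j-e}$ buffer tapes with weight in $[by,y)$, and different values of $e$ yield different tapes. Their total is at least the bound in (5), which proves (4). □

**Caveat:** The supports in Algorithm 1 are very large, and its alignment is defined by sorting. The theorem concerns what the template can prove. For running DiscSV, the sampler of [6] remains the better choice.

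## 6 Discussion

**Why sparse vector differs from its building blocks.** Noisy threshold needs infinite support, yet sparse vector, which is built from it, does not. The building block has tight constraints. DiscSV has none, because its data-independent threshold accounts for a fixed share of the probability of every output. The clamp that Ilvento introduced for exact simulation thus also provides both the slack and the buffer for a finite alignment.

**What the negative results cover.** Propositions 4.1 and 4.2 apply to every implementation with discrete noise, but only to one-to-one alignments at the exact privacy parameter. They do not restrict approximate couplings [3], which may split the mass of an atom. By Proposition 4.3, they also cease to apply once the claimed parameter is increased by any positive amount.

**Acyclic alignments.** Acyclicity is a convenient way to verify that an alignment is one-to-one [4]. We verify that property directly and do not claim that our alignments are acyclic. Proposition 5.1 excludes acyclic alignments that begin with a finitely supported threshold. We do not know whether another ordering of the variables can work.

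## 7 Summary

We have determined when an alignment proof for a finite mechanism needs infinite support. Discrete noise suffices exactly when the mechanism can be deformed to every smaller base, and finite noise suffices exactly when it can be deformed to every positive base. The detour through infinite support is therefore necessary for the exact analysis of clamped discrete Laplace and noisy threshold. It is unnecessary in the local model and, by a separate construction, for discrete sparse vector on unbounded streams. Open problems include reducing the supports in Algorithm 1 and characterizing the mechanisms that have acyclic alignments.

## A Additional Proofs

### Proof of Lemma 3.3

Write (2) as $\Lambda(z)F=0$, where $\Lambda$ is a matrix over $\mathbb Z[z]$. The deformation is a continuous solution $F^*(z)$, with $F^*_0=1$, that is positive on $I$.

**A basis of solutions.** The ring $\mathbb Q[z]$ is a principal ideal domain. So the image of $\Lambda$ is free, and its kernel is a free direct summand. Let the $r$ columns of $V$ be a basis of the kernel, and let $U$ be a polynomial matrix with $UV$ equal to the identity.

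For all but finitely many real $z$, the matrix $\Lambda(z)$ has its generic rank, and the columns of $V(z)$ span its kernel. At those points of $I$ we have $F^*=VUF^*$, and by continuity this holds on all of $I$. Hence $\psi=UF^*$ is continuous and $V\psi=F^*>0$ on $I$.

**The ends of $I$.** Gordan's theorem states that either $V\chi>0$ has a solution, or some nonzero $y\ge0$ satisfies $y^{\mathsf T}V=0$. It holds over every ordered field, by Fourier–Motzkin elimination.

Apply it to $\mathbb Q(z)$, ordered by sign for small positive $z$. The second alternative, evaluated at a small $z$, contradicts $V\psi>0$. After multiplying a solution by the square of a common denominator, we obtain $\psi_0\in\mathbb Q[z]^r$ with $V\psi_0>0$ on some interval $(0,\delta]$.

If $I=(0,\infty)$, ordering by sign for large $z$ likewise gives $\psi_\infty\in\mathbb Q[z]^r$ with $V\psi_\infty>0$ on $[1/\delta,\infty)$, after decreasing $\delta$. Otherwise put $\psi_\infty=0$. We may assume $\delta<B$.

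**Gluing.** Let $J=I\cap[\delta/2,2/\delta]$. By compactness, every vector $\chi$ sufficiently close to $\psi(B)$ satisfies $V(z)(\psi(z)+\chi-\psi(B))>0$ on $J$. Weierstrass approximation then gives $\psi_1\in\mathbb Q[z]^r$ with $V\psi_1>0$ on $J$ and with $\psi_1(B)$ as close to $\chi$ as desired. Put
$$\psi^{(N)}=\Big(\frac{3\delta}{4z}\Big)^N\psi_0+\psi_1+\Big(\frac{3\delta z}{4}\Big)^N\psi_\infty.$$
We claim that $V\psi^{(N)}>0$ on $I$ for large $N$. Let $\kappa>0$ be a sufficiently small constant and $d$ a sufficiently large integer, both independent of $N$.

- On $J$, the coordinates of $V\psi_1$ are bounded away from zero. At each point, each outer term contributes either a positive vector or a vector that is uniformly $O((3/4)^N)$.
- On $(0,\delta/2]$, the coordinates of $V\psi_0$ are at least $\kappa z^d$. The first term thus contributes at least $\kappa(3\delta/4)^d(3/2)^{N-d}$, while the other terms are bounded uniformly in $N$.
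- On $[2/\delta,\infty)$, when this lies in $I$, the coordinates of $V\psi_\infty$ are at least $\kappa$. The last term contributes at least $\kappa(3\delta z/4)^d(3/2)^{N-d}$, while the other terms are $O(z^d)$ uniformly in $N$.

This proves the claim. Also $\psi^{(N)}(B)\to\psi_1(B)$.

**Mixing.** Consider the rational Laurent polynomial vectors $\tilde\psi$ with $V\tilde\psi>0$ on $I$. We have shown that their values at $B$ are dense in a neighborhood of $\psi(B)$. So $\psi(B)$ is a convex combination of finitely many such values. Applying $V(B)$ gives
$$F^*(B)=\sum_j\lambda_jF^{(j)}(B),\qquad\lambda_j\ge0,$$
where each $F^{(j)}$ is a Laurent polynomial solution that is positive on $I$. Thus $P$ is the mixture of the corresponding mechanisms with weights $\lambda_jF^{(j)}_0(B)$, which sum to $F_0^*=1$. Multiplying $F^{(j)}$ by a positive integer and a power of $z$ puts its coordinates in $\mathbb Z[z]$ without changing its mechanism. □

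### Proof of Corollary 3.6

The vector $F^*(B)$ is determined by $P$ and $B$, and $V$ can be computed by Smith normal form. By the preceding proof, a deformation over $I$ implies:

(i) $F^*(B)=V(B)\chi_B$ for some vector $\chi_B$;

(ii) for each $z\in I$, some vector $\chi$ has $V(z)\chi>0$.

Conversely, suppose (i) and (ii) hold. Each vector in (ii) remains valid in a neighborhood of its point $z$, and $\chi_B$ is valid near $B$. Combine these vectors by a partition of unity that uses only $\chi_B$ at $B$. This gives a continuous $\psi$ with $V\psi>0$ on $I$ and $V(B)\psi(B)=F^*(B)$. Dividing $V\psi$ by its $F_0$ coordinate gives a deformation.

Conditions (i) and (ii) are first-order sentences over the reals with rational coefficients, so they are decidable [11]. □

### Proof of Lemma 5.2

Let $\Phi(D)$ be the value of $\Psi(D)$ for $p=0$, written as a sum over all $\rho\in\mathbb Z$ with weights $\pi(\rho)$. Put
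$$\Phi_*=\alpha(w)^{|I|}\beta(w)^{|J|},\qquad\lambda=\Big(\frac{1+\tau}{1-\tau}\Big)^c,$$
so that $\Psi=\Phi-p\Phi_*$. For $|q-q'|\le\Delta$ we have
$$x(\rho,q)\le x(\rho+\Delta,q')\le x(\rho,q)+2\Delta.$$
Also $\pi(\rho)\le2^{\eta_1}\pi(\rho+\Delta)$ and $g(x+1)\ge B_2g(x)$. Since $\alpha$ is nondecreasing, term $\rho$ of $\Phi(D)$ is at most $\lambda2^\eta$ times term $\rho+\Delta$ of $\Phi(D')$.

For $\rho\ge\rho_+$, the products in both terms equal $\Phi_*$, so the factor $2^{\eta_1}$ suffices. Writing $\kappa=\frac12(2^\eta-2^{\eta_1})\sum_{\rho\ge\rho_++\Delta}\pi(\rho)>0$, we obtain
$$\Phi(D)\le\lambda2^\eta\Phi(D')-2\kappa\Phi_*.$$
Next, $\alpha\le\alpha(w)$ and $\beta/\beta(w)\le(1+\tau)/((1-\tau)g_0)$ give $\Phi(D')\le\lambda g_0^{-c}\Phi_*$. Hence
$$\Phi(D)\le\big(\lambda2^\eta-\kappa g_0^c/\lambda\big)\Phi(D')-\kappa\Phi_*.$$
For small rational $\tau$, the coefficient in parentheses is less than $2^\eta$. Choose a rational $a\in(1,2^\eta)$ at least as large as this coefficient. Then
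$$\Psi(D)\le a\Psi(D')+\big((a-1)p-\kappa\big)\Phi_*.$$
Any positive rational $p_0<\min\{\hat\pi(\rho_+),\kappa/(a-1)\}$ completes the proof. □
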